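# Quaternion Phase Retrieval at the Information-Theoretic Limit via Corrected Wirtinger Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many measurements an efficient algorithm needs in quaternion phase retrieval (QPR). With real or complex Gaussian measurements, message passing needs a constant fraction more measurements than there are real unknowns. We prove that this gap is absent over the quaternions. For every $\varepsilon>0$, a fixed signal in any known real subspace of dimension $D$ can be recovered, up to a right phase factor and with probability tending to one, from $(1+\varepsilon)D$ quaternion Gaussian intensities. Thus $(4+\varepsilon)d$ measurements suffice for a $d$-dimensional quaternion signal and $(3+\varepsilon)d$ for a pure quaternion signal, such as a color image. Both constants are optimal. The algorithm converges linearly, runs in nearly linear time and tolerates a constant level of noise. Its main step is a weighted Wirtinger flow with a memory correction, which multiplies the signal-to-noise ratio by at least the oversampling ratio in every iteration. No independence assumption on the color channels is needed for convergence.

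## I. Introduction

A quaternion $q_0+q_1\mathbf i+q_2\mathbf j+q_3\mathbf k\in\mathbb H$ is called pure if $q_0=0$. Placing the red, green and blue channels in the three imaginary parts turns an image with $d$ pixels into a pure quaternion vector. Such vectors form a real subspace of $\mathbb H^d$ of dimension $3d$, which is not closed under multiplication by quaternions.

Phase retrieval is the recovery of $x$ from the intensities $|Ax|^2$. For real or complex Gaussian $A$, it is solved by Wirtinger flow [1] and its refinements [2], and much is known about the leading constant in the measurement number $n$. If $x$ has $D$ real unknowns, a fixed signal is identifiable once $n/D>1$. Approximate message passing (AMP) [3], [4] needs more. Its threshold, evaluated numerically, is $n/D\approx1.13$ in the real case [5], [6] and $n/D\approx2.027/2$ in the complex case [7]. In the real case, AMP is optimal among general first-order methods with a bounded number of iterations [8]. Lattice reduction can reach the dimension count for real signals, but its guarantee allows only exponentially small noise [9].

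Chen and Ng [10] introduced QPR, in which both $A$ and $x$ are quaternionic. They proved that quaternion Wirtinger flow converges when $n\gtrsim d\log n$, and they gave a variant for pure signals with quantitatively independent channels. Hu and Lian [11] developed amplitude-based methods aimed at $O(d)$ measurements; see [12] for a survey. We know of no guarantee for a QPR algorithm that identifies the leading constant. Yet the experiments of [10] suggest that the constant is where quaternions matter. There, the best quaternion method recovered pure signals from $6d$ measurements, while the best real method, applied to the concatenated channels, needed $9d$. Both problems have $3d$ unknowns, and in both a measurement is one real number.

This raises a question. Does a quaternion measurement have an algorithmic advantage that persists in high dimension, and if so, how close to $3d$ can one get? We show that one can get arbitrarily close. Our contributions are the following.

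- **(Optimal Measurement Number).** For every real subspace of dimension $D$ and every $\delta>1$, we recover a fixed signal from $\lceil\delta D\rceil$ measurements, stably and at a linear rate (Theorem 2). No method can do so from $D-4$ measurements (Theorem 1).
- **(Role of the Quaternions).** The absence of a gap comes down to the identity $\mathbb E|a|^{-2}=2$ for a standard quaternion Gaussian $a$ (Lemma 3). This moment is infinite for real and complex Gaussians.
- **(Color Images).** Pure signals are recovered from $(3+\varepsilon)d$ measurements, against about $3.4d$ for AMP in the real concatenation model. The measurement number and the convergence rate do not depend on the conditioning of the channels (Theorem 3).

Several of our tools come from earlier work. The memory correction is the Onsager term of AMP, and the initialization is the linearized AMP behind optimal spectral methods [13], [14]. We use Gaussian conditioning [15] in the constructive form of [16], [17]. The closest analysis is that of Chen, Shen and Xu [6], who follow randomly initialized AMP for a growing number of steps in real phase retrieval. Our last stage uses the sharpness of the $\ell_1$ loss [18], [19] and a volume argument going back to Kashin [20]. In a different model, quadratic networks whose width grows with the dimension, Maillard et al. [21] observed no computational gap.

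Beyond the inequality in Lemma 3, the new difficulty is that a real subspace is not invariant under the phase ambiguity. Three observations deal with this. The Onsager term is a real scalar for every real subspace (Lemma 1). The initialization aligns the phase with the subspace by itself (Lemma 7). Finally, an anisotropic grid of phases of bounded size handles nearly degenerate signals (Lemma 4).

Section II collects preliminaries. Section III presents the algorithm and proves the main theorem. Section IV treats pure signals, and Section V concludes. Two auxiliary lemmas are proved in the Appendix.

## II. Notations and Preliminaries

We fix $\delta>1$, put $n=\lceil\delta D\rceil$ except in Theorem 1, and let $D\to\infty$ along an arbitrary sequence of problems. "With high probability" (w.h.p.) means with probability tending to one, and $O_P,o_P$ have their usual meaning. Unless stated otherwise, constants $C$ and implied constants depend only on $\delta$.

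We write $\|\cdot\|$ for the Euclidean and operator norms. For a vector of length $n$ we put $\|a\|_{(r)}=(\frac1n\sum_k|a_k|^r)^{1/r}$. Scalar functions act entrywise on vectors.

### A. Quaternion Vectors and Real Subspaces

Scalars act on $\mathbb H^d$ from the right, and $\mathbb T$ is the set of unit quaternions. Spans and orthonormality refer to the quaternion product $u^*v$. We write $\Pi_W$ for the projection onto a quaternion subspace $W$. The real inner product is $\langle u,v\rangle=\Re(u^*v)$. A quaternion matrix $M$ is a real-linear map whose transpose is $M^*$.

The signal lies in a known *real* subspace $V\subset\mathbb H^d$ of real dimension $D$. Let $P$ be the real-orthogonal projection onto $V$, and let $P^\perp=I-P$. In general $P(vq)\ne(Pv)q$. As in [10], errors are measured by the pseudometric
$$\operatorname{dist}(z,x)=\min_{w\in\mathbb T}\|z-xw\|.$$

Our algorithm uses only the restriction of $A$ to the quaternion span of $V$, and this restriction is again Gaussian. In its analysis we therefore assume that $V$ spans $\mathbb H^d$, so that $D/4\le d\le D$.

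### B. Quaternion Gaussian Vectors

The law $\mathcal N_{\mathbb H}$ has four independent $\mathcal N(0,\frac14)$ components. A vector with i.i.d. $\mathcal N_{\mathbb H}$ entries has i.i.d. $\mathcal N_{\mathbb H}$ coordinates in every orthonormal basis. If $a\sim\mathcal N_{\mathbb H}$, then $Y=|a|^2$ has density $4y\exp(-2y)$ on $(0,\infty)$. This density is bounded by $1$, and
$$\mathbb EY^{-1}=2,\qquad \mathbb EY=1,\qquad \mathbb EY^2=\tfrac32,\qquad \mathbb EY^3=3. \tag{1}$$
Applying the standard norm bound for real Gaussian matrices to each of the four components gives, for $m\le n$,
$$G\sim\mathcal N_{\mathbb H}^{n\times m}\quad\Longrightarrow\quad\|G\|\le5\sqrt n\quad\text{w.h.p.}\tag{2}$$

**Lemma 1.** *If $\xi\sim\mathcal N_{\mathbb H}^d$ and $q,q'\in\mathbb T$, then $\langle\xi q',P(\xi q)\rangle$ has mean $\frac D4\langle q',q\rangle$ and variance $O(D)$.*

*Proof.* Let $R_q$ denote right multiplication by $q$. The mean is $\frac14\operatorname{tr}(PR_qR_{q'}^\top)$. Polarizing $R_qR_q^\top=|q|^2I$ shows that the symmetric part of $R_qR_{q'}^\top$ is $\langle q',q\rangle I$. Since $P$ is symmetric with trace $D$, the mean is as stated. The variance bound holds because $R_{q'}^\top PR_q$ has squared Frobenius norm $D$. ∎

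### C. Adaptive Products with a Gaussian Matrix

Let $A\sim\mathcal N_{\mathbb H}^{n\times d}$, let $x$ be a fixed unit vector, and put $g=Ax$. Consider a list $v_0,u_0,v_1,u_1,\dots,v_N,u_N$ with $v_t\in\mathbb H^d$ and $u_t\in\mathbb H^n$. We call it *adaptive* if $v_0$ is independent of $A$, and each later vector is a measurable function of $v_0$, $g$, and the products $Av_j$, $A^*u_i$ of its predecessors.

Let $T=\operatorname{diag}(T_k)$ be a real diagonal matrix, determined by $g$, such that
$$\operatorname{tr}T=0,\qquad\operatorname{tr}T^2=n,\qquad \Theta^2:=\frac1n\sum_k(1+T_k^4)(1+|g_k|^2)=O_P(1).\tag{3}$$
Put $\alpha=g^*Tg/n$ and $\beta=g^*T^2g/n$.

**Lemma 2.** *Consider an adaptive list with $N=O(\log n)$. On an enlarged probability space there exist*

- *orthonormal $w_{-1}=x,w_0,\dots,w_N$ with $v_t\in W_t:=\operatorname{span}(w_{-1},\dots,w_t)$,*
- *orthonormal $b_0,\dots,b_N$ with $u_t\in U_t:=\operatorname{span}(b_0,\dots,b_t)$,*
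- *mutually independent $\gamma_{-1}=g,\gamma_0,\dots,\gamma_N\sim\mathcal N_{\mathbb H}^n$ and $\xi_0,\dots,\xi_N\sim\mathcal N_{\mathbb H}^d$,*

*and a random variable $Z=O_P(1)$ with the following properties. Put*
$$\Gamma_t=\sum_{j=-1}^t\gamma_jw_j^*,\qquad\Xi_t=\sum_{i=0}^t\xi_ib_i^*,\qquad\epsilon_t=\frac{Z(t+2)^3}{\sqrt n}.$$
*Then $Av_0=\Gamma_0v_0$, and for all $0\le t\le N$:*

*(a) For $v\in W_t$ and $u\in U_t$,*
$$\|Av-\Gamma_tv-\Xi_{t-1}^*v\|\le\epsilon_t\sqrt n\|v\|,\qquad\|A^*u-\Gamma_t^*u-\Xi_tu\|\le\epsilon_t\sqrt n\|u\|.$$

*(b) For $q\in\mathbb H$,*
$$\big\|\tfrac4D\,\Xi_t^*P\,\Xi_t-\Pi_{U_t}\big\|\le\epsilon_t,\qquad\|\Xi_t^*P(xq)\|\le\epsilon_t\sqrt n|q|.$$
*In particular, $\|\Xi_t^*P\|^2\le\frac D4(1+\epsilon_t)$ and $|x^*P\Xi_tu|\le\epsilon_t\sqrt n\|u\|$.*

*(c)*
$$\big\|\tfrac1n\Gamma_t^*T\Gamma_t-\alpha xx^*\big\|\le\epsilon_t,\qquad\big\|\tfrac1n\Gamma_t^*T^2\Gamma_t-\Pi_{W_t}-(\beta-1)xx^*\big\|\le\epsilon_t.$$

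*Proof.* Construct the $w_j$ and $b_i$ by Gram–Schmidt. When a vector adds no new direction, choose one by a fixed rule. Reveal $Aw_{-1},Aw_0,A^*b_0,Aw_1,\dots$ in this order.

Suppose the directions used so far span $U$ and $W$. The map $A\mapsto(I-\Pi_U)A(I-\Pi_W)$ is the real-orthogonal projection onto the unrevealed part of $A$. By induction, this part is standard Gaussian on the range of the projection, conditionally on the past. Take fresh independent $\theta_{ij}\sim\mathcal N_{\mathbb H}$ and define
$$\gamma_j=(I-\Pi_{U_{j-1}})Aw_j+\sum_{i<j}b_i\theta_{ij},\qquad\xi_i=(I-\Pi_{W_i})A^*b_i+\sum_{j\le i}w_j\bar\theta_{ij},$$
where $U_j=\{0\}$ for $j<0$. Each of these vectors is standard Gaussian given everything revealed before it, so they are independent.

By construction, $b_i^*Aw_j$ equals $\xi_i^*w_j$ for $i<j$ and $b_i^*\gamma_j$ for $j\le i$. Hence, for $i,j\le t$,
$$Aw_j=\gamma_j+\Xi_{t-1}^*w_j-\sum_{i'<t}b_{i'}\theta_{i'j},\qquad A^*b_i=\xi_i+\Gamma_t^*b_i-\sum_{j'\le t}w_{j'}\bar\theta_{ij'}.$$

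We now express the errors in (a)–(c) in the bases $(w_j)$ and $(b_i)$. Each is bounded by the norm of a real matrix with $O((t+2)^2)$ entries. With $q,q'\in\{1,\mathbf i,\mathbf j,\mathbf k\}$, these entries are real components of
$$\frac{\theta_{ij}}{\sqrt n},\qquad\frac4D\langle\xi_iq',P(\xi_jq)\rangle-\mathbb 1_{i=j}\langle q',q\rangle,\qquad\frac{\xi_i^*P(xq)}{\sqrt n},$$
and of $\frac1n\big(\gamma_i^*T^r\gamma_j-\mathbb E[\gamma_i^*T^r\gamma_j\mid g]\big)$ for $r=1,2$. Given $g$, each entry has second moment $O(\Theta^2/n)$, by Lemma 1 and the independence of coordinates.

Let $\mathcal E_t$ be the sum of the Frobenius norms of these matrices. Then $\mathbb E[\mathcal E_t\mid g]\le C\Theta(t+2)/\sqrt n$. Therefore $Z=\sqrt n\sum_t\mathcal E_t(t+2)^{-3}$ is $O_P(1)$, and $\mathcal E_t\le\epsilon_t$ for every $t$. ∎

## III. Corrected Quaternion Wirtinger Flow

We observe
$$y=|Ax|^2+e,\qquad x\in V,\quad A\sim\mathcal N_{\mathbb H}^{n\times d},\tag{4}$$
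where $e\in\mathbb R^n$ is a fixed noise vector. The rows of $A$ are $a_k^*$, and $\bar y$ is the average of the $y_k$.

### A. The Information-Theoretic Limit

We first record the dimension count.

**Theorem 1.** *Let $n\le D-4$. For every $A\in\mathbb H^{n\times d}$ and every Borel map $\mathcal D:\mathbb R^n\to\mathbb H^d$, the set of $x\in V$ with $\mathcal D(|Ax|^2)\in x\mathbb T$ has Lebesgue measure zero in $V$.*

*Proof.* Outside a proper algebraic subset of $V$, the polynomial map $x\mapsto|Ax|^2$ has constant rank, which is at most $n$. In suitable local coordinates it is a linear projection whose fibers have dimension at least $4$. The recovered signals in one fiber lie in a single orbit $x\mathbb T$, of dimension at most $3$. They are therefore null in that fiber, and Fubini's theorem finishes the proof. ∎

### B. The Algorithm

For $0<s<1$, and with $Y$ as in (1), define
$$H_s(p,y)=\frac{y-|p|^2-s}{2|p|^2+s}\,p,\qquad\iota(s)=\mathbb E\frac{2(1-s)Y}{2(1-s)Y+s}.\tag{5}$$
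At $s=0$, the vector $\frac1nA^*H_0(Az,y)$ is the Poisson gradient on which the truncated Wirtinger flows of [2], [10] are based. We let $s$ be the current mean squared error, which follows the deterministic schedule
$$s_0=\frac2{2\delta+1},\qquad s_{j+1}=\frac{s_j}{s_j+\delta\,\iota(s_j)}.\tag{6}$$

**Lemma 3.** *For all $s\in(0,1)$ we have $\iota(s)\ge1-s$. Consequently*
$$\frac{1-s_{j+1}}{s_{j+1}}\ge\delta\,\frac{1-s_j}{s_j}\qquad\text{and}\qquad s_j\le2\delta^{-j}.$$

*Proof.* The function $u\mapsto(1+u)^{-1}$ is convex on $[0,\infty)$. By Jensen's inequality and $\mathbb EY^{-1}=2$,
$$\iota(s)=\mathbb E\Big(1+\frac{s}{2(1-s)Y}\Big)^{-1}\ge\Big(1+\frac s{1-s}\Big)^{-1}=1-s.$$
The remaining claims follow from $(1-s_{j+1})/s_{j+1}=\delta\iota(s_j)/s_j$ and $s_0/(1-s_0)\le2$. ∎

**Remark 1.** For a normalized Gaussian with $\ell$ real components, $\mathbb EY^{-1}=\ell/(\ell-2)$ when $\ell>2$. So $\ell=4$ is the first case in which this proof works. For $\ell=1,2$ the moment is infinite and $(1-\iota(s))/s\to\infty$ as $s\to0$. The inequality of Lemma 3 is then false for small $s$.

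The algorithm has three stages. The first is a linear iteration from a random start.

> **Algorithm 1 (Initialization).**
>
> 1. Put $T=\operatorname{diag}\big((y_k-\bar y)/\|y-\bar y\|_{(2)}\big)$, $\eta=2/\sqrt{nD}$ and $t_1=\lceil2\log_2n\rceil$.
> 2. Draw a centered Gaussian $v_0\in V$ with covariance $P/D$, and put $\pi_0=Av_0$.
> 3. For $t=0,\dots,t_1-1$, compute
> $$u_t=T\pi_t,\qquad v_{t+1}=\eta PA^*u_t,\qquad\pi_{t+1}=Av_{t+1}-\tfrac{\eta D}4u_t.$$
>
> **Output:** $(z_0,p_0)=\sqrt{1-s_0}\,(v_{t_1},\pi_{t_1})/\|v_{t_1}\|$.

The second stage reduces the error to any prescribed constant.

> **Algorithm 2 (Corrected Quaternion Wirtinger Flow).** For $j=0,\dots,J-1$, compute
> $$h_j=H_{s_j}(p_j,y/\bar y),$$
> $$z_{j+1}=(1-s_{j+1})\Big(z_j+\frac4{n\,\iota(s_j)}PA^*h_j\Big),\qquad p_{j+1}=Az_{j+1}-\frac{s_{j+1}}{s_j}h_j.$$
>
> **Output:** $\hat x_0=\sqrt{\bar y}\,z_J$.

The third stage uses the $\ell_1$ loss and its subgradient on $V$,
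$$f(z)=\big\||Az|^2-y\big\|_{(1)},\qquad\partial f(z)=\frac2nP\sum_k\operatorname{sign}\big(|a_k^*z|^2-y_k\big)\,a_ka_k^*z.$$
It depends on a parameter $\omega\in(0,1)$.

> **Algorithm 3 (Refine$(z,r)$, for $z\in V$ and $r>0$).**
>
> 1. Give $\mathbb H$ the Euclidean norm $\mathsf N(q)=\big(|q|^2+r^{-2}\|P^\perp(zq)\|^2\big)^{1/2}$. In $\mathsf N$-orthonormal coordinates, take the nonzero points $q'$ of the grid $\frac\omega8\mathbb Z^4$ with $\mathsf N(q')\le2$. Let $\mathcal S$ consist of those phases $q=q'/|q'|$ for which $\|P^\perp(zq)\|\le2r$.
> 2. For each $q\in\mathcal S$, start at $P(zq)$ and take $\lceil\omega^{-2}\rceil$ steps of length $\omega r$ in the direction $-\partial f$, staying put if $\partial f=0$. After each step, project onto the ball of radius $r$ about $P(zq)$.
>
> **Output:** a visited point with the smallest value of $f$.

Since $|\mathcal S|=O(\omega^{-4})$, one call costs $O(\omega^{-6})$ matrix–vector products. Our estimates of $x$ are
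$$\hat x_{l+1}=\operatorname{Refine}(\hat x_l,r_l),\qquad r_l=2^{-l-2}\,\omega\sqrt{\bar y}.\tag{7}$$

### C. Linear Convergence

**Theorem 2.** *For every $\delta>1$ there are positive constants $J,\omega,\nu,C$, depending only on $\delta$, with the following property. Let $V\subset\mathbb H^d$ be a real subspace of dimension $D$, and let $n=\lceil\delta D\rceil$. In model (4), fix $x\in V\setminus\{0\}$ and $e$ with $\|e\|_{(4)}\le\nu\|x\|^2$. Then, with probability tending to one as $D\to\infty$, uniformly in $d,V,x,e$,*
$$\operatorname{dist}(\hat x_l,x)\le2^{-l}\|x\|+C\,\frac{\|e\|_{(1)}}{\|x\|}\qquad\text{for all }l\ge0.\tag{8}$$
*Computing $\hat x_l$ takes $O(\log D+l)$ applications of $A$, $A^*$ and $P$.*

The algorithm commutes with rescaling, so we assume $\|x\|=1$ in the proof. We treat the stages from last to first.

#### 1) Local Sharpness

Let $f_0(z)=\||Az|^2-|Ax|^2\|_{(1)}$, so that $|f-f_0|\le\|e\|_{(1)}$.

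**Condition 1** (Local Sharpness). For $c_*\in(0,1]$, we say that $\mathrm{LS}(c_*)$ holds if $\|A\|^2\le25n$ and
$$f_0(z)\ge c_*\operatorname{dist}(z,x)-25\operatorname{dist}^2(z,x)\qquad\text{for all }z\in V.\tag{9}$$

The point of $x\mathbb T$ nearest to $z$ may lie outside $V$. Thus (9) does not by itself give a descent direction within $V$, and this is why Algorithm 3 searches over phases.

**Lemma 4.** *Assume $\mathrm{LS}(c_*)$. Let $\omega=c_*/2000$, $0<r\le\omega/2$ and $z\in V$. Then $z^+=\operatorname{Refine}(z,r)$ lies in $V$ and satisfies $\operatorname{dist}(z^+,z)\le3r$. If $\operatorname{dist}(z,x)\le r$, then*
$$\operatorname{dist}(z^+,x)\le\frac r4+\frac{2\|e\|_{(1)}}{c_*}.$$

*Proof.* Let $q_0\in\mathbb T$ satisfy $\|P^\perp(zq_0)\|\le r$, so that $\mathsf N(q_0)\le\sqrt2$. Some grid point has $\mathsf N(q'-q_0)\le\omega/8$. It satisfies $\mathsf N(q')\le2$ and $\big||q'|-1\big|\le\omega/8$. Hence $q=q'/|q'|$ obeys
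$$\mathsf N(q-q_0)\le\frac\omega8+\frac{2\omega}7<\omega,\tag{10}$$
and $q\in\mathcal S$. The choice $q_0=1$ shows that $\mathcal S$ is nonempty. Every visited point lies in $V$, within $3r$ of some $zq$. This proves the first assertion.

Now suppose $\operatorname{dist}(z,x)\le r$. Choose $q_0\in\mathbb T$ with $\|x-zq_0\|\le r$. Then $\|P^\perp(zq_0)\|\le r$, and we take $q$ as in (10). The point
$$x^\sharp=P(zq)+P(x-zq_0)\in V$$
lies in the ball searched for this $q$. Moreover $x^\sharp-zq=(x-zq_0)-P^\perp(z(q-q_0))$, which gives
$$x^\sharp\bar q-x\bar q_0=(x-zq_0)(\bar q-\bar q_0)-P^\perp\big(z(q-q_0)\big)\bar q.$$
By (10), $\operatorname{dist}(x^\sharp,x)\le2\omega r$. The Cauchy–Schwarz inequality gives $f_0(v)\le25\operatorname{dist}(v,x)(2+\operatorname{dist}(v,x))$ for every $v$. Therefore $f(x^\sharp)\le150\omega r+\|e\|_{(1)}$.

Expanding the squares shows that, for $v,v'\in V$,
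$$f(v')\ge f(v)+\langle\partial f(v),v'-v\rangle-25\|v'-v\|^2,\qquad\|\partial f(v)\|\le50\|v\|.\tag{11}$$
Let $v^{(i)}$ be the iterates for this $q$, and let $d_i$ be the normalized subgradients, with $d_i=0$ if the subgradient vanishes. Projection onto the ball does not increase the distance to $x^\sharp$, so
$$\|v^{(i+1)}-x^\sharp\|^2\le\|v^{(i)}-x^\sharp\|^2-2\omega r\langle d_i,v^{(i)}-x^\sharp\rangle+\omega^2r^2.$$
Summing over the $\lceil\omega^{-2}\rceil$ steps, we find an $i$ with $\langle d_i,v^{(i)}-x^\sharp\rangle\le\omega r$. Since $\|v^{(i)}\|\le2$ and $\|v^{(i)}-x^\sharp\|\le2r$, inequality (11) yields
$$f(z^+)\le f(v^{(i)})\le250\omega r+100r^2+\|e\|_{(1)}.$$
Finally, $\operatorname{dist}(z^+,x)\le4r$, and (9) gives
$$c_*\operatorname{dist}(z^+,x)\le250\omega r+500r^2+2\|e\|_{(1)}\le\frac{c_*r}4+2\|e\|_{(1)}.\qquad∎$$

**Lemma 5.** *There is $c_*=c_*(\delta)\in(0,1]$ such that $\mathrm{LS}(c_*)$ holds w.h.p.*

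*Proof.* The norm bound is (2). Given $z\in V$, let $x'=xw$ be a nearest point of $x\mathbb T$. Then $x'^*z$ is real, so $z-x'=x'\lambda+h^\perp$ with $\lambda\in\mathbb R$ and $h^\perp\in V_0:=(I-xx^*)V$. The real subspace $V_0$ is deterministic and has dimension at most $D-1$. Also,
$$|a_k^*z|^2-|a_k^*x|^2=2\langle a_k^*x',a_k^*(z-x')\rangle+|a_k^*(z-x')|^2.$$
It therefore suffices to show that
$$\Phi(w,\lambda,h^\perp):=\frac1n\sum_k|X_k|\ge\frac{c_*}2,\qquad X_k=\langle a_k^*x',a_k^*h\rangle,\quad h=x'\lambda+h^\perp,$$
for all $w\in\mathbb T$ and all unit vectors $(\lambda,h^\perp)\in\mathbb R\times V_0$.

Fix these parameters. We have $(x'+h)^*(x'-h)=0$ and $\|x'\pm h\|^2=2\pm2\lambda$. By polarization, $X_k$ has the law of $\frac{1+\lambda}2Y-\frac{1-\lambda}2Y'$, where $Y'$ is an independent copy of $Y$. One of the two coefficients has modulus at least $\frac12$, so the density of $X_k$ is at most $2$. The formula for the volume of an $\ell_1$ ball gives
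$$\mathbb P(\Phi\le2\tau)\le2^n\frac{(4\tau n)^n}{n!}\le(22\tau)^n.$$

When $\|A\|^2\le25n$, the function $\Phi$ has an absolute Lipschitz constant. So it varies by at most $\tau$ on the cells of a net with $(C/\tau)^{D+4}$ points. For $22\tau<1$, the probability that $\Phi\le2\tau$ somewhere on the net is at most
$$(C/\tau)^4\big(22^\delta C\tau^{\delta-1}\big)^D.$$
This tends to zero for a small enough $\tau=\tau(\delta)$. Take $c_*=2\tau$. ∎

#### 2) State Evolution

Let $\nu>0$ be small and fixed, and suppose $\|e\|_{(4)}\le\nu$. By (1) and the law of large numbers, w.h.p.
$$|\bar y-1|+\big\|y/\bar y-|g|^2\big\|_{(2)}+\big\|(T_k)_k-\sqrt2(|g|^2-1)\big\|_{(4)}\le C\nu.\tag{12}$$
Also $T_k^4\le C(1+|g_k|^8+e_k^4)$ for all $k$ w.h.p., so (3) holds by Markov's inequality.

The vectors of Algorithm 1, continued by $u_{t_1+j}=h_j$ and $v_{t_1+j+1}=z_{j+1}$ and closed by $u_{t_1+J}=0$, form an adaptive list. We use the notation of Lemma 2 for this list.

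**Condition 2** (Gaussian State). A pair $(z,p)$ with $z\in V\cap W_t$ satisfies $\mathrm{GS}(t,s,\rho)$ if, for some $x'\in x\mathbb T$, each of
$$\|P^\perp x'\|,\qquad|x'^*z-(1-s)|,\qquad\big|\|z\|^2-(1-s)\big|,\qquad\|p-\Gamma_tz\|_{(2)}$$
is at most $\rho$.

This condition implies $\operatorname{dist}^2(z,x)\le s+3\rho$.

**Lemma 6.** *For each fixed $j$ there is a constant $C_j\ge1$ such that, for every sufficiently small fixed $\rho>0$, the following holds w.h.p. If $(z_j,p_j)$ satisfies $\mathrm{GS}(t_1+j,s_j,\rho)$ and $\|y/\bar y-|g|^2\|_{(2)}\le\rho$, then $(z_{j+1},p_{j+1})$ satisfies $\mathrm{GS}(t_1+j+1,s_{j+1},C_j\sqrt\rho)$.*

*Proof.* We drop the index $j$, mark step $j+1$ by a superscript $+$, and put $t=t_1+j$ and $\iota=\iota(s)$. Implied constants may depend on $j$. We may assume that $\epsilon_{t+1}\le\rho$, $\|\Gamma_t\|\le5\sqrt n$ and $\||g|^2\|_{(4)}\le C$. We may also assume that the errors in Lemma 9, for $G=[\gamma_{-1},\dots,\gamma_t]$, are at most $\rho$.

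Put $z^\perp=(I-xx^*)z$ and
$$\tilde z=(1-s)x'+\sqrt{s(1-s)}\,\frac{z^\perp}{\|z^\perp\|}\in W_t.$$
Then $\|\tilde z-z\|=O(\rho)$, and the vectors $\tilde z/\sqrt{1-s}$ and $(x'-\tilde z)/\sqrt s$ are orthonormal. Apply Lemma 9 to their coordinates in the basis $(w_i)$, noting that $|\Gamma_tx'|=|g|$. For $\tilde h=H_s(\Gamma_t\tilde z,|g|^2)$ it gives
$$\tfrac1n\Gamma_t^*\tilde h=\tfrac\iota4(x'-\tilde z)+O(\rho),\qquad\|\tilde h\|_{(2)}^2=\tfrac{s\iota}4+O(\rho).$$
By Lemma 8(b), $\|h-\tilde h\|_{(2)}=O(\sqrt\rho)$. The same two relations thus hold for $h$ and $z$, with errors $O(\sqrt\rho)$. Lemma 2(a) now yields
$$z^+=(1-s^+)(Px'+\zeta+R),\qquad\zeta=\frac4{n\iota}P\Xi_th,\tag{13}$$
where $R\in V$ and $\|R\|=O(\sqrt\rho)$.

By Lemma 2(b), $x^*\zeta=O(\rho)$ and
$$\|\zeta\|^2=\frac{16}{n^2\iota^2}\cdot\frac D4\cdot\frac{ns\iota}4+O(\sqrt\rho)=\frac s{\delta\iota}+O(\sqrt\rho).$$
By (6), $1+s/(\delta\iota)=1/(1-s^+)$. Since $\|P^\perp x'\|\le\rho$, both $x'^*z^+$ and $\|z^+\|^2$ equal $1-s^++O(\sqrt\rho)$.

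Next apply $\Xi_t^*$ to (13). Lemma 2(b) and (6) give
$$\Xi_t^*z^+=\frac{(1-s^+)D}{n\iota}\,h+O(\sqrt{\rho n})=\frac{s^+}s\,h+O(\sqrt{\rho n}).$$
The main term is exactly the one subtracted in Algorithm 2. So Lemma 2(a) gives $\|p^+-\Gamma_{t+1}z^+\|_{(2)}=O(\sqrt\rho)$. ∎

#### 3) Initialization

The phase of the iterates is governed by the real-linear map
$$K:\mathbb H\to\mathbb H,\qquad Kq=x^*P(xq).$$
Since $\langle q',Kq\rangle=\langle P(xq'),P(xq)\rangle$, this map is symmetric and $0\preceq K\preceq I$. Moreover $K1=1$ and $\|P^\perp(xq)\|^2=\langle q,(I-K)q\rangle$.

**Lemma 7.** *If $\nu>0$ is sufficiently small and $\|e\|_{(4)}\le\nu$, then w.h.p. $(z_0,p_0)$ satisfies $\mathrm{GS}(t_1,s_0,C\nu)$.*

*Proof.* Put $\kappa=\eta n\alpha$. By (1), (12) and Hölder's inequality, we may assume that
$$\kappa\ge\sqrt2,\qquad\kappa^2=2\delta+O(\nu),\qquad1\le\beta=2+O(\nu),\qquad\|T\|\le Cn^{1/4}.$$
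We also assume $Z\le\log n$. For $t\le t_1$ define
$$m_t=x^*v_t,\qquad\Delta_t=\pi_t-\Gamma_tv_t,\qquad\Lambda_t=\|\Delta_t\|_{(2)},\qquad N_t=\max_{i\le t}\|v_i\|.$$
Steps 1 and 2 apply to any starting vector $v_0\in V$ independent of $A$.

*Step 1: the error grows only additively.* We prove by induction that
$$\Lambda_t\le C(t+1)\epsilon_tN_t.\tag{14}$$
This holds at $t=0$ because $\Delta_0=0$. Suppose it holds at $t$. For large $n$ it implies $\Lambda_t\le n^{-9/20}N_t$, and the constants in the estimates below depend only on this weaker bound.

We have $\|T\Delta_t\|_{(2)}\le Cn^{-1/5}N_t$. Since $u_t=T\Gamma_tv_t+T\Delta_t$, Lemma 2(c) gives
$$\|u_t\|_{(2)}^2=\|v_t\|^2+(\beta-1)|m_t|^2+O(n^{-1/5}N_t^2).\tag{15}$$
Write $\Gamma_t=gx^*+\Gamma_t^\circ$, where $\Gamma_t^\circ=\Gamma_t(I-xx^*)$. By Lemma 2(a) and (c),
$$v_{t+1}=P(x\mu_t)+\eta P\Xi_tu_t+\eta P(\Gamma_t^\circ)^*T\Delta_t+R_t,\tag{16}$$
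where $R_t\in V$, $\|R_t\|\le C\epsilon_tN_t$, and
$$\mu_t=\kappa m_t+\eta g^*T\Delta_t=\kappa m_t+O(\Lambda_t).$$
Lemma 2(c) also gives $\|T\Gamma_t^\circ\|^2\le n(1+\epsilon_t)$. Hence the third term of (16) has norm $O(\Lambda_t)$, and $\|v_{t+1}\|\le CN_t$.

By Lemma 2(a),
$$\Delta_{t+1}=\Xi_t^*v_{t+1}-\tfrac{\eta D}4u_t+O(\epsilon_{t+1}\sqrt nN_t).$$
Substitute (16) and use Lemma 2(b). The first and last terms contribute $O(\epsilon_t\sqrt nN_t)$. The second cancels $\frac{\eta D}4u_t$ up to an error of the same size. The third contributes at most
$$\eta\,\|\Xi_t^*P\|\,\|T\Gamma_t^\circ\|\,\|\Delta_t\|\le(1+\epsilon_t)\|\Delta_t\|.$$
Thus $\Lambda_{t+1}\le\Lambda_t+C\epsilon_{t+1}N_t$, which closes the induction.

*Step 2: overlap and norm.* From (14)–(16) and Lemma 2(b) we obtain
$$|m_{t+1}-\kappa Km_t|\le C(t+1)\epsilon_tN_t,\tag{17}$$
$$\|v_{t+1}\|^2=\|v_t\|^2+Q(m_t)+O(n^{-1/5}N_t^2),$$
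where $Q(m)=\kappa^2\langle m,Km\rangle+(\beta-1)|m|^2\ge0$. The sums $S_t=\|v_0\|^2+\sum_{i<t}Q(m_i)$ are nondecreasing, and $t_1n^{-1/5}\to0$. Hence, uniformly in $t\le t_1$,
$$N_t^2\le2S_t,\qquad\|v_t\|^2=(1+o(1))S_t.\tag{18}$$

Put $\hat m_t=\kappa^{-t}m_t$ and $M=\max_{t\le t_1}|\hat m_t|$. By (17) and (18),
$$|\hat m_{t+1}-K\hat m_t|\le\frac{CZ(t+2)^4}{\sqrt n}\big(\kappa^{-t}\|v_0\|+M\big).\tag{19}$$
The right-hand sides sum to at most $CZ\|v_0\|/\sqrt n+o(1)M$. Since $\|K\|\le1$, it follows that
$$M\le2|m_0|+CZ\|v_0\|/\sqrt n.\tag{20}$$

*Step 3: the overlap is not too small.* For fixed $A$, the iteration is real-linear in $v_0$. So $\Re\hat m_{t_1}=\langle\psi,v_0\rangle$ for some $\psi\in V$ determined by $A$.

To bound $\psi$ from below, consider the hypothetical run with $v_0=x$. There $\hat m_0=1$ and $K1=1$, so (19) and (20) give $\hat m_{t_1}=1+o_P(1)$. Hence $\|\psi\|\ge\langle\psi,x\rangle\ge\frac12$ w.h.p.

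In the actual run, conditionally on $A$, the variable $\langle\psi,v_0\rangle$ is Gaussian with variance $\|\psi\|^2/D$. Also $m_0=O_P(n^{-1/2})$ and $\|v_0\|=O_P(1)$. Therefore
$$|\hat m_{t_1}|^{-1}=O_P(\sqrt n),\qquad M=O_P(n^{-1/2}).\tag{21}$$

*Step 4: the limit.* Let $t_0=\lfloor t_1/2\rfloor$. The right-hand sides of (19) with $t\ge t_0$ sum to $o_P(n^{-1/2})$. Thus $\hat m_t=K^{t-t_0}\hat m_{t_0}+o_P(n^{-1/2})$, uniformly for $t_0\le t\le t_1$. Since $0\preceq K\preceq I$, we have $\|(I-K)K^i\|\le1/(i+1)$. So, for each fixed $i$,
$$(I-K)\hat m_{t_1}=o_P(n^{-1/2}),\qquad\hat m_{t_1-i}-\hat m_{t_1}=o_P(n^{-1/2}).\tag{22}$$

In the identity
$$\kappa^{-2t_1}S_{t_1}=\kappa^{-2t_1}\|v_0\|^2+\sum_{i=1}^{t_1}\kappa^{-2i}Q(\hat m_{t_1-i}),$$
the first term is $O_P(n^{-2})$, and the terms with $i>i_0$ total at most $C2^{-i_0}M^2$. Apply (22) to the terms with $i\le i_0$ and then let $i_0\to\infty$. This gives
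$$\kappa^{-2t_1}S_{t_1}=\frac{\kappa^2+\beta-1}{\kappa^2-1}\,|\hat m_{t_1}|^2+o_P(n^{-1}).$$
Together with (18) and (21), we get w.h.p.
$$\frac{|m_{t_1}|^2}{\|v_{t_1}\|^2}=\frac{2\delta-1}{2\delta+1}+O(\nu)=1-s_0+O(\nu).$$

Take $x'=xm_{t_1}/|m_{t_1}|$. Then $x'^*z_0=1-s_0+O(\nu)$, and $\|z_0\|^2=1-s_0$ by definition. By (21) and (22), $\|P^\perp x'\|=o_P(1)$. By (14) and (18), $\|p_0-\Gamma_{t_1}z_0\|_{(2)}=o_P(1)$. These are the four requirements of Condition 2. ∎

*Proof of Theorem 2.* Take $c_*$ from Lemma 5 and put $\omega=c_*/2000$. By Lemma 3, choose $J$ with $s_J\le(\omega/16)^2$.

Apply Lemma 7 and (12), and then apply Lemma 6 $J$ times. W.h.p., $(z_J,p_J)$ satisfies $\mathrm{GS}(t_1+J,s_J,\rho_J)$, where $\rho_0=C\nu$ and $\rho_{j+1}=C_j\sqrt{\rho_j}$. Every $\rho_j$ tends to zero with $\nu$. We can therefore fix $\nu=\nu(\delta)>0$ so that, w.h.p., $\frac12\le\sqrt{\bar y}\le2$ and
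$$\operatorname{dist}(\hat x_0,x)\le\sqrt{s_J+3\rho_J}+C\nu\le\frac\omega8\le r_0\le\frac\omega2.$$

Let $l_0$ be the first index with $r_{l_0}<8\|e\|_{(1)}/c_*$, and let $l_0=\infty$ if $e=0$. By Lemma 4 and induction, $\operatorname{dist}(\hat x_l,x)\le r_l\le2^{-l}$ for $l\le l_0$. For $l>l_0$, the first assertion of Lemma 4 gives
$$\operatorname{dist}(\hat x_l,x)\le r_{l_0}+3\sum_{i\ge l_0}r_i=7r_{l_0}\le\frac{56\|e\|_{(1)}}{c_*}.$$
This proves (8). The sequence of problems was arbitrary, so the probability bound is uniform. The three stages use $O(\log D)$, $O(1)$ and $O(l)$ products, respectively. ∎

## IV. Recovery of Pure Quaternion Signals

With $V=\mathbb H^d$, Theorem 2 recovers a general quaternion signal from $(4+\varepsilon)d$ measurements. We now take $V$ to be the pure quaternion vectors. Then $D=3d$, and $P$ simply removes the real part. For pure $x$, let $X\in\mathbb R^{d\times3}$ be the matrix of its three channels, and let $\sigma_3$ be the smallest singular value of $X$.

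**Theorem 3.** *Fix $\varepsilon>0$, a nonzero pure $x\in\mathbb H^d$, and $n=\lceil(3+\varepsilon)d\rceil$. Assume the noise bound of Theorem 2 with $\delta=1+\varepsilon/3$. Then $\hat x_l$ is pure, is computed in $O(nd(\log d+l))$ arithmetic operations, and satisfies (8) w.h.p. If $\sigma_3>0$, then on the same event, for all $l\ge0$,*
$$\min_\pm\|\hat x_l\pm x\|\le\Big(1+\frac{\sqrt2\|x\|}{\sigma_3}\Big)\Big(2^{-l}\|x\|+C\frac{\|e\|_{(1)}}{\|x\|}\Big).$$

*Proof.* Only the last bound needs an argument, and it follows the idea of [10, Lemma 7]. Choose $w\in\mathbb T$ with $\|\hat x_l-xw\|=\operatorname{dist}(\hat x_l,x)$, and let $\vec w\in\mathbb R^3$ be the imaginary part of $w$. Since $\hat x_l$ is pure,
$$\sigma_3\|\vec w\|\le\|X\vec w\|=\|\Re(xw)\|\le\operatorname{dist}(\hat x_l,x).$$
Now use $\min_\pm|w\pm1|\le\sqrt2\|\vec w\|$, the triangle inequality and (8). ∎

**Remark 2.** For a unit pure signal, $K=1\oplus(I_3-X^\top X)$. The phase estimate of [10] is a bottom eigenvector of the analogue of $I-K$ at the current iterate. By (17), Algorithm 1 implicitly runs the power method on $K$. No spectral gap is needed, because any phase that keeps $x$ nearly pure is adequate for Algorithm 2.

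**Remark 3.** If $\sigma_3=0$, as for a gray image, then $x\mathbb T$ contains a circle or a sphere of pure signals. No algorithm can tell them apart; failures of this kind are reported in [10]. Theorem 3 still recovers the orbit. To remove the ambiguity, concatenate the channels but keep a quaternion measurement matrix, so that $V=\mathbb R^{3d}\subset\mathbb H^{3d}$. For real vectors, $\operatorname{dist}(z,x)=\min_\pm\|z\pm x\|$. Theorem 2 then recovers any fixed image up to sign from the same $(3+\varepsilon)d$ measurements. So the optimal threshold is due to the quaternion measurements and does not rely on the quaternion encoding of color.

## V. Concluding Remarks

We have shown that, under quaternion Gaussian measurements, efficient and stable phase retrieval is possible at every sampling ratio above the dimension count. This holds for every real subspace prior, and it gives the thresholds $4d$ for quaternion signals and $3d$ for color images. It also gives an asymptotic form of the advantage observed in [10]. The comparison with the real and complex models is with their AMP thresholds; we prove no computational lower bound for those models.

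The guarantee is asymptotic, concerns a fixed signal, and assumes that the noise is chosen independently of $A$. We report no experiments. The constants in the refinement stage and the admissible noise level deteriorate quickly as $\delta\downarrow1$, and finding their correct order is a natural next step. It would also be interesting to determine how small $n-D$ can be for efficient stable recovery, and whether the gap remains absent for structured quaternion measurements.

## References

[1] E. J. Candès, X. Li, and M. Soltanolkotabi, "Phase retrieval via Wirtinger flow: Theory and algorithms," *IEEE Trans. Inf. Theory*, 2015.

[2] Y. Chen and E. J. Candès, "Solving random quadratic systems of equations is nearly as easy as solving linear systems," *Comm. Pure Appl. Math.*, 2017.

[3] S. Rangan, "Generalized approximate message passing for estimation with random linear mixing," in *Proc. IEEE ISIT*, 2011.

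[4] P. Schniter and S. Rangan, "Compressive phase retrieval via generalized approximate message passing," *IEEE Trans. Signal Process.*, 2015.

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci. USA*, 2019.

[6] Y. Chen, Y. Shen, and X. Xu, "Approximate message passing with random initialization for phase retrieval," arXiv:2608.01654, 2026.

[7] A. Maillard, B. Loureiro, F. Krzakala, and L. Zdeborová, "Phase retrieval in high dimensions: Statistical and computational phase transitions," in *Proc. NeurIPS*, 2020; arXiv:2006.05228.

[8] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[9] M. J. Song, I. Zadik, and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," in *Proc. NeurIPS*, 2021.

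[10] J. Chen and M. K. Ng, "Phase retrieval of quaternion signal via Wirtinger flow," *IEEE Trans. Signal Process.*, 2023; arXiv:2210.14170.

[11] R. Hu and P. Lian, "Quaternionic reweighted amplitude flow for phase retrieval in image reconstruction," arXiv:2501.02180, 2025.

[12] K. V. Mishra, H. Arguello, and B. M. Sadler, "Hypercomplex phase retrieval," arXiv:2602.23946, 2026.

[13] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, 2019.

[14] A. Maillard, F. Krzakala, Y. M. Lu, and L. Zdeborová, "Construction of optimal spectral methods in phase retrieval," in *Proc. Mathematical and Scientific Machine Learning*, 2022.

[15] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, 2014.

[16] Y. M. Lu, "Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles," *IEEE Trans. Inf. Theory*, 2021.

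[17] G. Li and Y. Wei, "A non-asymptotic framework for approximate message passing in spiked models," arXiv:2208.03313, 2022.

[18] J. C. Duchi and F. Ruan, "Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval," *Inf. Inference*, 2019.

[19] D. Davis, D. Drusvyatskiy, and C. Paquette, "The nonsmooth landscape of phase retrieval," *IMA J. Numer. Anal.*, 2020.

[20] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Math. USSR-Izv.*, 1977.

[21] A. Maillard, E. Troiani, S. Martin, F. Krzakala, and L. Zdeborová, "Bayes-optimal learning of an extensive-width neural network from quadratically many samples," arXiv:2408.03733, 2024.

## Appendix: Auxiliary Results

Throughout the Appendix, $s\in(0,1)$ is fixed and constants may depend on it.

**Lemma 8.** *(a) Let $\chi,\zeta\sim\mathcal N_{\mathbb H}$ be independent. Put $p=\sqrt{1-s}\,\chi$ and $h=H_s(p,|p+\sqrt s\,\zeta|^2)$. Then*
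$$\mathbb E[\bar\chi h]=0,\qquad\mathbb E[\bar\zeta h]=\frac{\sqrt s\,\iota(s)}4,\qquad\mathbb E|h|^2=\frac{s\,\iota(s)}4.$$

*(b) For $p,p'\in\mathbb H^n$ and $y,y'\in\mathbb R^n$,*
$$\|H_s(p,y)-H_s(p',y')\|_{(2)}\le C\Big(\|y-y'\|_{(2)}+\|p-p'\|_{(2)}+\|y'\|_{(4)}\|p-p'\|_{(2)}^{1/2}\Big).$$

*Proof.* (a) The numerator in (5) is
$$L=2\sqrt s\,\langle p,\zeta\rangle+s(|\zeta|^2-1).$$
We use $\mathbb E[\bar\zeta\langle p,\zeta\rangle\mid p]=\bar p/4$, the moments (1), and the symmetry $\zeta\mapsto-\zeta$. They give
$$\mathbb E[L\mid p]=0,\qquad\mathbb E[\bar\zeta L\mid p]=\frac{\sqrt s}2\,\bar p,\qquad\mathbb E[L^2\mid p]=\frac s2\big(2|p|^2+s\big).$$
The three identities follow from $h=Lp/(2|p|^2+s)$.

(b) Write $H_s(p,y)=(y-\frac s2)\varphi(p)-\frac p2$, where $\varphi(p)=p/(2|p|^2+s)$. The function $\varphi$ is bounded and Lipschitz, so it also satisfies $|\varphi(p)-\varphi(p')|\le C|p-p'|^{1/2}$. The $k$-th entry of the difference is therefore at most
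$$C\big(|y_k-y_k'|+|p_k-p_k'|+|y_k'|\,|p_k-p_k'|^{1/2}\big)$$
in modulus. Apply the Cauchy–Schwarz inequality to the square of the last term. ∎

**Lemma 9.** *Let $G\sim\mathcal N_{\mathbb H}^{n\times m}$ with $2\le m=O(\log n)$. For orthonormal $f_1,f_2\in\mathbb H^m$, put*
$$\tilde h=H_s\Big(\sqrt{1-s}\,Gf_1,\ \big|G(\sqrt{1-s}\,f_1+\sqrt s\,f_2)\big|^2\Big).$$
*Then, uniformly over all such pairs,*
$$\Big\|\frac1nG^*\tilde h-\frac{\sqrt s\,\iota(s)}4f_2\Big\|=o_P(1),\qquad\|\tilde h\|_{(2)}^2=\frac{s\,\iota(s)}4+o_P(1).$$

*Proof.* Consider an average of $n$ i.i.d. variables whose moments of every order are bounded independently of $n$. Its $2i$-th central moment is $O_i(n^{-i})$ for each $i$. By Markov's inequality and a union bound, any $n^{O(1)}$ such averages, with common moment bounds, are simultaneously within $o_P(1)$ of their means.

First apply this to $\|Gf\|_{(8)}^8$, with $f$ in a $\frac12$-net of the unit sphere of $\mathbb H^m$. Such a net needs at most $5^{4m}=n^{O(1)}$ points. Hence, w.h.p.,
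$$\|Gf\|_{(8)}\le C\|f\|\qquad\text{for all }f\in\mathbb H^m.\tag{23}$$

Now let $f_3$ be a unit vector, and consider the averages $\frac1n\langle Gf_3,\tilde h\rangle$ and $\|\tilde h\|_{(2)}^2$. Their summands have bounded moments of every order, because $|H_s(p,y)|\le C(1+|y|+|p|)$. The part of $G$ acting on the orthogonal complement of $f_1,f_2$ is centered and independent of $\tilde h$. So, by Lemma 8(a), the two means are
$$\frac{\sqrt s\,\iota(s)}4\langle f_3,f_2\rangle\qquad\text{and}\qquad\frac{s\,\iota(s)}4.$$

On the event (23), Lemma 8(b) shows that both averages are $\frac12$-Hölder continuous in $(f_1,f_2,f_3)$, with a constant independent of $n$. For fixed $\tau\in(0,1)$, the set of admissible triples has a $\tau$-net of size $(C/\tau)^{12m}=n^{O(1)}$. The uniform deviation from the means is therefore at most $C\sqrt\tau+o_P(1)$. Since $\tau$ is arbitrary, taking the supremum over $f_3$ proves the lemma. ∎
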